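# Stochastic Gradient and Temporal-Difference Algorithms without the Sard Condition: Positive Harris versus Ergodic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data satisfy only a law of large numbers, the available convergence theory for non-convex learning with $d$ parameters relies on Sard's theorem, and so on about $d$ derivatives. It is determined here when this is necessary, for step sizes of order $1/n$. First, stochastic gradient search is shown to approach the stationary set on every positive Harris chain as soon as the gradient is Lipschitz continuous. Neither a mixing rate nor a Sard condition is needed. Next, for general ergodic data, $d$ derivatives are shown to be the exact threshold, and convergence is shown to fail even for one rectified linear neuron. The results are then applied to non-linear temporal-difference learning. TD(1) needs only a Lipschitz gradient on a positive Harris chain. In contrast, with fewer than $d-2$ derivatives, TD($\lambda$) on a finite chain can make excursions of a fixed size forever, however close $\lambda<1$ is to one.

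## 1 Introduction

Almost sure convergence of non-convex stochastic gradient algorithms is usually proved in one of two ways. The first requires only a Lipschitz gradient, but needs quantitative control of the noise: a martingale structure [6], a Poisson equation [5], or mixing times [9], [18]. The second requires only the Kushner-Clark condition [14], which follows from a law of large numbers when the step sizes are of order $1/n$. It needs either a globally attracting equilibrium [15] or the Sard condition, which says that the critical values of the objective form a negligible set [4], [19], [20]. The usual way to secure the Sard condition is to assume at least as many derivatives as there are parameters, as is also done in [12] and [16].

Tadić [19] used the second approach for temporal-difference learning with $(d+1)$-times differentiable approximators. His assumptions cover chains obeying a law of large numbers, with positive Harris chains as the main example. His results state that bounded TD(1) iterates approach the stationary set, and that bounded TD($\lambda$) iterates approach a vicinity of it which shrinks as $\lambda\to1$. He also suggested that his stability assumption, which contains the Sard condition, is the weakest possible.

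The smoothness requirement excludes, for instance, networks with exponential linear or squared rectified activations. Whitney's function [22] shows that gradient flows of lower smoothness can have non-stationary chain-recurrent points [11]. This does not decide whether the requirement is necessary, because errors generated by stationary data are far from arbitrary.

The question is answered here in three parts.

* On positive Harris chains, the Sard condition is unnecessary (Section 2).
* On general ergodic data, it is necessary, and the threshold is exactly $d$ derivatives (Section 3).
* Both statements hold for TD(1), whereas the limit $\lambda\to1$ requires smoothness growing with $d$ even on finite chains (Section 4).

## 2 Algorithms with Positive Harris Noise

This section and the next deal with the recursion

$$\theta_n=\theta_{n-1}-\gamma_n\nabla\ell(\theta_{n-1},X_n)+\gamma_n\rho_n,\qquad n\ge1. \tag{1}$$

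The process $\{X_n\}_{n\ge0}$ takes values in a standard Borel space and has invariant law $\mu$. The loss $\ell$ is measurable, and differentiable in $\theta\in R^d$. The point $\theta_0$ is deterministic, and $\rho_n$ is a perturbation. Let

$$J(\theta)=\int\ell(\theta,x)\mu(dx),\qquad E_*=\{\theta:\nabla J(\theta)=0\}.$$

The Euclidean norm and distance are $\|\cdot\|$ and $d(\cdot,\cdot)$. The letters $C,c$ denote positive constants whose values may change. The assumptions are as follows.

**A1** *$\{\gamma_n\}$ is non-increasing and $0<\inf_n n\gamma_n\le\sup_n n\gamma_n<\infty$.*

**A2** *For each compact $Q\subset R^d$, there is a finite $\mu$-integrable function $\psi_Q\ge1$ such that $|\ell(\cdot,x)|$, $\|\nabla\ell(\cdot,x)\|$ and the Lipschitz constant of $\nabla\ell(\cdot,x)$ are at most $\psi_Q(x)$ on $Q$.*

**A3** *$\{X_n\}$ is a positive Harris chain, with an arbitrary initial law.*

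**A4** *$\rho_n$ is a function of $X_0,\dots,X_n$, and $\sup_{j\ge n}\|\sum_{i=n}^j\gamma_i\rho_i\|=O(n^{-c})$ w.p.1 for some $c>0$.*

A2 involves only first moments. A3 allows periodicity and arbitrarily slow mixing. A4 is included for use in Section 4; ordinary gradient search has $\rho_n=0$.

The difficulty is that, at any given time, the very long excursions of the chain have not yet been observed. Their absence causes a bias for which no rate is available. The observation behind the next theorem is that this bias is the gradient of a perturbation of $J$ having *finite total variation in time*. The perturbed objective can therefore serve as a Lyapunov function. The truncation used below is that of Kolmogorov's proof of the strong law.

**Theorem 1** *Let A1 – A4 hold. Then, w.p.1 on $\{\sup_n\|\theta_n\|<\infty\}$, $J(\theta_n)$ converges, $\nabla J(\theta_n)\to0$ and $d(\theta_n,E_*)\to0$. If A2 holds with $Q=R^d$, the first two conclusions hold w.p.1 without any boundedness condition.*

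**Proof.** Multiplying $\ell$ by a smooth cutoff equal to one near a compact set, while keeping $\{\rho_n\}$, does not change iterates which remain in that set. It therefore suffices to prove the last assertion. Write $\psi=\psi_{R^d}$.

*Step 1: cycles.* The regeneration theorem for positive Harris chains [1, Section VII.3] provides, on an extended probability space, finite times $\tau_0<\tau_1<\cdots$ with these properties:

* The cycles $(X_n)_{\tau_i\le n<\tau_{i+1}}$, $i\ge0$, are identically distributed.
* The cycles with indices greater than $i$ are jointly independent of $\tau_0,\dots,\tau_i$ and $(X_n)_{n<\tau_i}$.
* The mean cycle length $M$ is finite, and the sum of a $\mu$-integrable function $\varphi$ over a cycle has mean $M\int\varphi\,d\mu$.

Let $T_i$, $Y_i$ and $S_i(\theta)$ be the sums of $1$, $\psi(X_n)$ and $\ell(\theta,X_n)$ over cycle $i$. The index is omitted for a generic cycle. Then $T\le Y$ and $EY<\infty$.

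*Step 2: a moving objective.* Fix a small $h\in(0,1)$, to be chosen in Step 4, and let $N_k=\lceil(1+h)^k\rceil$. Only large $k$ are considered. Define

$$J_k(\theta)=\frac{E\big(S(\theta)I_{\{Y\le N_k\}}\big)}{E\big(TI_{\{Y\le N_k\}}\big)}.$$

The denominator is at least $M/2$. Hence $|J_k|$, $\|\nabla J_k\|$ and the Lipschitz constant of $\nabla J_k$ are at most $L=2EY/M$. Also, $J_k\to J$ and $\nabla J_k\to\nabla J$ uniformly. From $k$ to $k+1$, the numerator and denominator each change by at most $E(YI_{\{N_k<Y\le N_{k+1}\}})$. Consequently,

$$\sum_k\sup_\theta|J_{k+1}(\theta)-J_k(\theta)|<\infty. \tag{2}$$

*Step 3: fluctuations.* Let $\mathcal I_k=\{n:\tau_{N_k}\le n<\tau_{N_{k+1}}\}$ and $\vartheta_k=\theta_{\tau_{N_k}-1}$. Put

$$R_k=\max_{j\in\mathcal I_k}\Big\|\sum_{n\in\mathcal I_k,\,n\le j}\big(\nabla\ell(\vartheta_k,X_n)-\nabla J_k(\vartheta_k)\big)\Big\|.$$

Since $N_k$ grows geometrically,

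$$\sum_kN_kP(Y>N_k)\le C\,EY,\qquad \sum_kN_k^{-1}E\big(Y^2I_{\{Y\le N_k\}}\big)\le C\,EY. \tag{3}$$

For $N_k\le i<N_{k+1}$, let

$$\bar Y_i=Y_iI_{\{Y_i\le N_k\}},\qquad Z_i=\big(\nabla S_i(\vartheta_k)-T_i\nabla J_k(\vartheta_k)\big)I_{\{Y_i\le N_k\}}.$$

By (3) and the Borel-Cantelli lemma, all these indicators eventually equal one. Separating the first cycle and the last incomplete cycle then gives

$$R_k\le R_k':=2(1+L)\max_{N_k\le i<N_{k+1}}\bar Y_i+\max_{j<N_{k+1}}\Big\|\sum_{N_k<i\le j}Z_i\Big\|.$$

Conditionally on $\vartheta_k$, the variables $Z_i$ with $i>N_k$ have mean zero, by the definition of $J_k$. Those with even indices are conditionally independent, and so are those with odd indices. As $\|Z_i\|\le(1+L)\bar Y_i$, Doob's inequality yields

$$E(R_k')^2\le CN_kE\big(Y^2I_{\{Y\le N_k\}}\big).$$

Thus $\sum_k(R_k/N_k)^2<\infty$ w.p.1, by (3). Now let

$$\delta_k=\max_{j\in\mathcal I_k}\Big\|\sum_{n\in\mathcal I_k,\,n\le j}\gamma_n\big(\nabla\ell(\vartheta_k,X_n)-\nabla J_k(\vartheta_k)-\rho_n\big)\Big\|.$$

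Summation by parts, A1, A4 and $\tau_i\ge i$ give $\delta_k\le CR_k/N_k+O(N_k^{-c})$. Hence

$$\sum_k\delta_k^2<\infty\quad w.p.1. \tag{4}$$

*Step 4: descent.* Let $a_k=\sum_{\mathcal I_k}\gamma_n$ and $b_k=\sum_{\mathcal I_k}\gamma_n\psi(X_n)$. By A1 and the strong law for $T_i$ and $Y_i$, eventually

$$c_1h\le a_k\le b_k\le c_2h,$$

where $c_1,c_2>0$ are deterministic and independent of $h$. Choose $h$ so that $(2+4L)c_2h\le1/4$.

Put $G_k=\|\nabla J_k(\vartheta_k)\|$ and $D_k=\max_{n\in\mathcal I_k}\|\theta_n-\vartheta_k\|$. From (1), $D_k\le a_kG_k+\delta_k+b_kD_k$. Therefore,

$$D_k\le2(a_kG_k+\delta_k),\qquad \|\vartheta_{k+1}-\vartheta_k+a_k\nabla J_k(\vartheta_k)\|\le2\delta_k+2a_kb_kG_k.$$

Taylor's inequality now gives

$$\begin{aligned}J_k(\vartheta_{k+1})-J_k(\vartheta_k)&\le-a_k(1-2b_k-4La_k)G_k^2+2G_k\delta_k+4L\delta_k^2\\&\le-\tfrac12a_kG_k^2+(4/a_k+4L)\delta_k^2.\end{aligned}$$

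By (2), (4) and $|J_k|\le L$, the sequence $J_k(\vartheta_k)$ converges and $\sum_kG_k^2<\infty$. In particular, $D_k\to0$. The uniform convergence of $J_k$ and $\nabla J_k$ completes the proof. ∎

## 3 Algorithms with Ergodic Noise

For real $p\ge2$, let $m=\lceil p\rceil-1$. Let $\|F\|_p$ be the sum of the supremum norms of the derivatives of $F$ of orders $0,\dots,m$ and the $(p-m)$-Hölder seminorm of its derivative of order $m$. Thus $p=2$ corresponds to a Lipschitz gradient. Assumptions A2 and A3 are now replaced by the following ones.

**B1** *$\sup_x\|\ell(\cdot,x)\|_p<\infty$.*

**B2** *$\{X_n\}$ is stationary and ergodic.*

Let $t_n=\sum_{i\le n}\gamma_i$, and let $\theta(t)$ be the linear interpolation with $\theta(t_n)=\theta_n$. The following standard form of the ODE method is used (see [14] and [4, Proposition 4.1]).

**(ODE)** *Let A1 hold. Suppose that the maps $H_n:R^d\to R^d$ are uniformly bounded and uniformly Lipschitz, and that $n^{-1}\sum_{i\le n}H_i\to H$ pointwise. Let $\theta_n=\theta_{n-1}+\gamma_n(H_n(\theta_{n-1})+O(1/n))$. Then the distance on $[t,t+1]$ between $\theta(\cdot)$ and the solution of $\dot x=H(x)$ starting from $\theta(t)$ tends to zero as $t\to\infty$, uniformly for $\theta(t)$ in a compact set.*

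**Theorem 2** *Let A1 hold, and let $p\ge2$ and $\rho_n=0$.*

*(i) If $p\ge d$, then B1 and B2 imply $d(\theta_n,E_*)\to0$ w.p.1 on $\{\sup_n\|\theta_n\|<\infty\}$.*

*(ii) Let $p<d$. Let $T$ be any invertible ergodic measure-preserving transformation of a non-atomic standard probability space with measure $\mu$. Let $X_n=T^nX_0$, $X_0\sim\mu$, and $\theta_0=0$. There is a loss satisfying B1 such that, with probability at least $3/4$, the iterates are bounded, $J(\theta_n)$ does not converge, $\nabla J(\theta_n)\not\to0$ and $\limsup_n d(\theta_n,E_*)\ge1/3$.*

Part (i) combines known results. By Bates' theorem [3], the critical values of a $C^{d-1,1}$ function on $R^d$ form a null set (Sard's theorem covers $d=1$). By the ergodic theorem, (ODE) applies with $H=-\nabla J$. A bounded path with this tracking property approaches $E_*$ whenever $J(E_*)$ has empty interior [4, Theorem 5.7 and Proposition 6.4].

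Part (ii) rests on two lemmas. The first is Whitney's construction [22], arranged for the present purpose. Let $B=\{\|\theta\|\le5\}$, let $\theta^1$ be the first coordinate, and let $e_1$ be the first unit vector. Fix a smooth function $w$ which is $0$ on $(-\infty,1.1]$, is $1$ on $[1.9,\infty)$, and has $w'>0$ in between.

**Lemma 1** *Let $2<q<d$. There are a compactly supported $W$ with $\|W\|_q<\infty$ and a compact connected set $K$, containing $0$ and $3e_1$ and disjoint from the segment $[e_1,2e_1]$, such that*

$$W(\theta)=w(\theta^1)\ \text{ on }B,\qquad\|\nabla W(\theta)\|\le C\,d(\theta,K)^{q-1}\ \text{ on }R^d. \tag{5}$$

**Proof.** Let $W_0(\theta)=w(\theta^1)$ and $Q_0=[1,2]\times[6,7]^{d-1}$. Let $a$ and $b$ be the centers of the faces $\theta^1=1$ and $\theta^1=2$ of $Q_0$. For a large integer $j$, put $N=j^d$ and $\varrho=1/(2j)$, so that $N\varrho^q>1$.

Choose homotheties $S_1,\dots,S_N$ of ratio $\varrho$ mapping $Q_0$ onto disjoint cubes in its interior. Choose disjoint polygonal arcs $L_0,\dots,L_N$ in $Q_0$ joining $a$ to $S_1a$, $S_ib$ to $S_{i+1}a$, and $S_Nb$ to $b$. The arcs meet $\partial Q_0$ and the small cubes only at their endpoints.

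There is a smooth $W_1$ which equals $W_0$ outside $Q_0$ and near $\partial Q_0$, equals $i/N$ near $L_i$, and equals $(i-1+W_0\circ S_i^{-1})/N$ near $S_iQ_0$. Indeed, these prescriptions agree wherever the sets meet. With $S_u$ denoting the composition along a finite word $u$, including the empty word, set

$$W=W_0+\sum_uN^{-|u|}(W_1-W_0)\circ S_u^{-1}.$$

The terms with $|u|=k$ have disjoint supports, and their sum has $\|\cdot\|_q$-norm $O((N\varrho^q)^{-k})$. So the series converges in this norm.

By induction, if $|u|=k$, then $W_0$ plus the terms of length less than $k$ equals a constant plus $N^{-k}W_0\circ S_u^{-1}$ near $S_uQ_0$. Hence $W$ is constant near every arc $S_uL_i$. The closure of the union of these arcs is connected, since it is the decreasing intersection of the connected compact sets formed by the cubes of generation $k$ and the earlier arcs.

Let $K$ be this closure together with the segments $[0,a]$ and $[b,3e_1]$. The derivatives of $W$ of orders $1,\dots,\lceil q\rceil-1$ vanish on $K$. Multiply $W$ by a cutoff equal to one near $B\cup K$. Taylor's formula gives (5). ∎

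*Tubes.* Let $1/r$ be a large integer. Since $K$ is connected, some self-avoiding path in the lattice $rZ^d$ joins $0$ to $3e_1$ within distance $Cr$ of $K$. Round its corners using one fixed smooth pattern, scaled by $r$. This gives a curve $\Gamma(\sigma)$, parametrized so that $\Gamma(0)=0$ and $\|\Gamma'\|=r$.

Let $\nu_1,\dots,\nu_{d-1}$ be a parallel orthonormal normal frame along $\Gamma$. Non-adjacent lattice edges are at least $r$ apart. Hence, for a small fixed $c_0$,

$$(\sigma,y)\mapsto\Gamma(\sigma)+c_0r\sum_iy_i\nu_i(\sigma),\qquad\|y\|\le2, \tag{6}$$

is an embedding, and its inverse has $j$-th derivatives $O(r^{-j})$. In these coordinates the Euclidean metric is

$$r^2\big(a(\sigma,y)^2d\sigma^2+c_0^2\|dy\|^2\big),\qquad 1/2\le a\le2. \tag{7}$$

The second lemma uses the data to carry the iterates uphill through such tubes. Its coefficients come from Rokhlin towers, a familiar source of slow ergodic convergence (cf. [13]). Its potentials resemble the ratchets surveyed in [17]. The main point is to make each cell of the ratchet work for either sign of its random coefficient.

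**Lemma 2** *Let A1 hold, let $2\le p<q<d$, and let $\{X_n\}$ be as in Theorem 2(ii). There is $R$, depending only on $K$, with the following property. For every $C_1>0$, every sufficiently large $n_0$ and every $\varepsilon\in(0,1)$, there are a loss with*

$$J=W,\qquad\sup_x\|\ell(\cdot,x)-W\|_p\le\varepsilon,$$

*and an event $A\in\sigma(X_0)$ with $P(A)\ge3/4$. On $A$, every solution of (1) satisfying*

$$\|\theta_{n_0}\|\le1,\qquad\|\rho_n\|\le C_1,\qquad\sup_{j\ge n}\Big\|\sum_{i=n}^j\gamma_i\rho_i\Big\|\le n^{-1/3}\quad(n>n_0) \tag{8}$$

*has $\|\theta_n\|<R$ for $n\ge n_0$, and has the three non-convergence properties in Theorem 2(ii).*

**Proof.** The loss has the form

$$\ell(\theta,x)=W(\theta)+\sum_is_i(x)G_i(\theta),\qquad\int s_i\,d\mu=0.$$

Its terms are arranged in finite consecutive groups, called laps. Lap $k\ge1$ uses $\Lambda=2^{k+5}$ and a small scale $r=r_k$. Put $\eta=r^{q-1}$ and $\kappa=r^{(q-2)/2}$. Within a lap, asymptotic notation refers to $r\to0$ with $k$ fixed.

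*Step 1: potentials.* Fix a smooth $\chi:R\to[0,1/2]$, supported in $(0,1)$, such that

$$\chi'\ge0\text{ on }[0,1/2],\qquad\chi\chi'>0\text{ on }[0.2,0.3],\qquad\chi'=0\text{ on }[0.4,0.6].$$

Fix a smooth $1$-periodic $V$ with $V'<0$ outside $(0.2,0.3)+Z$. After multiplying $V$ by a small positive constant,

$$V'-\chi\chi'<0\quad\text{on }[-1/2,1/2]. \tag{9}$$

Take a tube of scale $r$, with parameter length in $[N+3,N+4)$ for an integer $N$. Modify $V$ on $\sigma>N+1$, in a fixed way, so that $V'(N+2)>0$. Define

$$\mathcal D_j=\{j+\tfrac12\le\sigma\le N+2,\ \|y\|\le1\},\quad1\le j\le N,\qquad z=\Gamma(7/4).$$

The lap consists of the following potentials, in this order:

1. the *collector* $\kappa\|\theta-z\|^2/2$, smoothly cut off outside $B$;
2. the *cells* $-\beta r^qy_1\chi(\sigma-j)$, for $j=2,\dots,N$;
3. the *channel* $\beta r^q(\|y\|^2/2+V(\sigma))$.

The constant $\beta$ is chosen in Step 4. The cells and the channel are multiplied by a cutoff which equals one near $\mathcal D_1$, is supported inside the tube, and has derivatives in $(\sigma,y)$ bounded independently of $r$.

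Cell coefficients will lie in $[-1,1]$, and the other two in $[-\Lambda,\Lambda]$. The cells have disjoint supports. For all such coefficients, the lap therefore contributes $O(\kappa+r^{q-p})$ in the norms $\|\cdot\|_p$ and $\|\cdot\|_2$. Choose $r_k$ small enough that this is at most $2^{-k}\min(\varepsilon,r_{k-1}^q)$, with $r_0=1$ and $r_k$ decreasing. This gives the required bound on $\ell-W$. It also shows that all laps after lap $k$ together contribute at most $r_k^q$ to the gradient.

*Step 2: coefficients.* Each term $i$ receives integers $m_i<P_i<n_i<m_{i+1}$, with $m_1>n_0$. The $m_i$ are chosen successively in Step 4, and

$$n_i=\lceil r^{-3q}P_i\rceil.$$

Rokhlin's lemma [10] states that, for any height $P$ and any $\delta>0$, there are disjoint sets $F,TF,\dots,T^{P-1}F$ covering measure at least $1-\delta$. Use a separate tower for each term, and set $s_i=0$ outside it.

* For a collector or channel, take $P_i=\Lambda m_i$ and $\delta=1/\Lambda$. Let $s_i=1-\Lambda$ on the top $m_i$ levels and $s_i=1$ on the other levels.
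* For a cell, take $P_i=2N\Lambda m_i$ and $\delta=1/(N\Lambda)$. Let $s_i=1$ on the lower half and $s_i=-1$ on the upper half.

Each column sums to zero. Hence $\int s_i\,d\mu=0$, and the sum of $s_i(X_n)$ over any interval of indices has absolute value at most $P_i$.

Let $A$ be the event that, for every $i$, the sequence $s_i(X_1),\dots,s_i(X_{m_i})$ is constant, with value $1$ for a collector or channel and $\pm1$ for a cell. The probability of failure in lap $k$ is at most $3/\Lambda+3/\Lambda+2/\Lambda=2^{-k-2}$. So $P(A)\ge3/4$. The rest of the proof is deterministic on $A$.

*Step 3: averaging.* Say that term $i$ *expires* at time $n_i$. Write

$$F_n=W+\sum_{i:\,n\le n_i}s_i(X_n)G_i,\qquad\zeta_n=\rho_n-\sum_{i:\,n_i<n}s_i(X_n)\nabla G_i(\theta_{n-1}).$$

On $(t_{n-1},t_n)$, one has $\dot\theta=-\nabla F_n(\theta_{n-1})+\zeta_n$. Let $Z(t)$ be the time integral of $\zeta_n$. Divide $[t_{n_0},\infty)$ into unit windows. By A1, the indices $n$ in one window are comparable.

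On a window, the sequence $\gamma_n\nabla G_i(\theta_{n-1})$ has supremum and total variation at most $C/n$. By summation by parts, an expired term contributes at most $CP_i/n$ to the oscillation of $Z$. Since $P_{i+1}\ge2P_i$, (8) shows that the whole oscillation is at most $C(P_i/n)^{1/3}$. Here $i$ is the last term expiring by the end of the window, and $P_i$ is read as $1$ if there is none.

Let $\bar Z$ interpolate $Z$ linearly between window endpoints, and put $x(t)=\theta(t)-Z(t)+\bar Z(t)$. Then

$$\|x(t)-\theta(t)\|+\|\dot x(t)+\nabla F_n(x(t))\|\le e(t):=C(P_i/n)^{1/3}. \tag{10}$$

The constant does not depend on the scales or on the times $m_i$. At an expiry in a lap of scale $r$, one has $e\le Cr^q$. Between expiries, $e$ decays exponentially in $t$, by A1.

*Step 4: one lap.* Lap $k$ starts when the preceding channel expires, or at $n_0$ if $k=1$. Suppose that $\|x\|\le3.5$ at that time. This holds for $k=1$.

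(a) *Collection.* Until its time $m_i$, the collector has coefficient one. On $B$, $(x-z)^T\nabla W(x)\ge0$. Hence, while $x\in B$,

$$\frac d{dt}\|x-z\|\le-\kappa\|x-z\|+O(\eta)+e(t).$$

The integral of $e$ during this phase is at most $1/2$ if $n_0$ is large and $r_1$ is small. So $\|x\|<4.5$ throughout. Choose $m_i$ so large that, at that time, $e\le r^q$ and $\|x-z\|=O(\eta/\kappa)$.

(b) *Expiry of the collector.* The interval from $t_{m_i}$ to $t_{n_i}$ has length $O(\log(1/r))$, regardless of $m_i$. On it,

$$\frac d{dt}\|x-z\|\le\Lambda\kappa\|x-z\|+O(\eta).$$

Since $\kappa\log(1/r)\to0$, it ends with $\|x-z\|=O(r^{q/2})=o(r)$. Thus $x\in\mathcal D_1$.

(c) *Ascent.* In the tube, $\nabla W$, the later laps and the error in (10) together contribute at most $C\eta$ to $\dot x$. Rescale time by $\beta r^{q-2}$. By (7), the motion in $\mathcal D_1$ obeys

$$\dot\sigma=-a^{-2}\partial_\sigma U+O(1/\beta),\qquad\dot y=-c_0^{-2}\nabla_yU+O(1/\beta),$$

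where

$$U=\|y\|^2/2+V(\sigma)-y_1\sum_j\tilde s_j\chi(\sigma-j).$$

Here $\tilde s_j\in[-1,1]$ is the current coefficient of cell $j$, replaced by zero after its expiry. Whatever these coefficients are,

* $y^T\nabla_yU\ge1/2$ at $\|y\|=1$;
* $\partial_\sigma U=V'<0$ at $\sigma=j+1/2$, for $1\le j\le N$;
* $\partial_\sigma U>0$ at $\sigma=N+2$.

So every $\mathcal D_j$ is forward invariant when $\beta$ is large.

Suppose that $x\in\mathcal D_{j-1}$ and that all terms before cell $j$ have expired. Until the time $m_i$ of this cell, $\tilde s_j$ is a constant sign. On the closure of $\mathcal D_{j-1}\setminus\mathcal D_j$, the equation $\nabla_yU=0$ forces $y_1=\tilde s_j\chi(\sigma-j)$. For either sign, (9) then gives

$$\partial_\sigma U=V'(\sigma)-(\chi\chi')(\sigma-j)<0.$$

Hence $\|\nabla U\|$ has a fixed positive lower bound on that compact set. For a sufficiently large constant $\beta$, $U$ decreases there at a fixed positive rate. Since $U$ is bounded, $x$ enters $\mathcal D_j$ in bounded rescaled time. Choose $m_i$ large enough to allow this. Induction on $j$ brings $x$ into $\mathcal D_N$, which lies within $O(r)$ of $3e_1$.

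(d) *Expiry of the channel.* Choose its time $m_i$ after the expiry of the last cell. Near $3e_1$, $W$ is constant. Between $t_{m_i}$ and $t_{n_i}$ the displacement is therefore $O(\eta\log(1/r))=o(1)$. So the next lap starts with $\|x\|\le3.5$.

The path stays in $B$ or close to $K$, which gives $R$. In every lap it visits points near $0$, where $W=0$, and near $3e_1$, where $W=1$. In every phase (a) after the first, it crosses $\{\theta^1=3/2,\ \|\theta\|<4.5\}$. On this set $\|\nabla W\|=w'(3/2)$ and $d(\cdot,E_*)\ge0.4$. Since $x(t)-\theta(t)\to0$, the lemma follows. ∎

**Proof of Theorem 2(ii).** Choose $q\in(p,d)$ and apply Lemma 2. Since $W=0$ on the unit ball, $\|\theta_{n_0}\|\le1$ if $\varepsilon$ is small enough. So (8) holds. ∎

The same failure occurs for a standard model. The proof uses the Fourier representation of Barron [2] and Breiman [8]. The difficulty of verifying a Sard condition for rectified networks is discussed in [23].

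**Corollary 1** *Let A1 hold. There is a bounded stationary ergodic sequence $(u_n,b_n,y_n)\in R^7\times R\times R$ with the following property. Run stochastic gradient search from $\theta_0=0$ on the loss $\frac12(y-(\theta^Tu+b)_+)^2$. With positive probability, the iterates remain in a ball on which the risk $J$ is $C^6$, while $J(\theta_n)$ does not converge and $\nabla J(\theta_n)\not\to0$.*

**Proof.** Take $d=7$ and $p=6.5$, and consider any $\ell$ with $\sup_x\|\ell(\cdot,x)-W\|_p\le1$. Let $F_x$ be $\|\theta\|^2/2-\ell(\theta,x)$, smoothly cut off outside $\{\|\theta\|\le R\}$. Since $6>7/2+2$, the Cauchy-Schwarz inequality gives $\int(1+\|\omega\|^2)|\hat F_x(\omega)|d\omega\le C$.

For $|t|\le R$, the function $\cos(at+\phi)$ is affine plus $-a^2\int_{-R}^R(t-s)_+\cos(as+\phi)ds$. Affine functions on the ball are combinations of neurons that are active throughout it. Fourier inversion thus yields

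$$F_x(\theta)=\int(\theta^Tu+b)_+\,\nu_x(du,db),\qquad\|\theta\|\le R.$$

The signed measures $\nu_x$ are measurable in $x$ and have uniformly bounded supports and total variations. They do not charge the hyperplanes $\{\theta^Tu+b=0\}$ with $\|\theta\|\le R$.

Construct a positive measure on triples $(u,b,y)$ from four parts:

1. Take $|\nu_x|/Y$, with labels $\pm Y$ according to the sign of $\nu_x$, where $Y$ is a large constant.
2. Add its reflection under $(u,b)\mapsto-(u,b)$, with label zero.
3. Add symmetric pairs of atoms with label zero, making the second-moment matrix of $(u,b)$ equal to $2I$. Mass $1/2$ at plus and minus each column of the square root of the deficit does this.
4. Add an atom at $(0,0,0)$, making the total mass a constant $M_0$ of which this atom carries at least half.

By symmetry, $(\theta^Tu+b)_+^2$ integrates to $\|\theta\|^2+1$. After normalization, the mean loss on the ball is therefore $\ell(\theta,x)/M_0$ plus a term independent of $\theta$.

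Draw the $n$-th sample from this law with $x=X_n$, using independent randomization. The data are ergodic, being a factor of the product of an ergodic process and an i.i.d. process. In the ball, the algorithm is (1) with steps $\gamma_n/M_0$ and martingale differences $\rho_n$ bounded by some $C_1$. Set $\rho_n=0$ after any exit from the ball.

Neither $M_0$ nor $C_1$ depends on $\ell$. So $\ell$ may now be chosen by Lemma 2 for these steps and this bound. Conditionally on $X_0$, the first $n_0$ samples all vanish with probability at least $2^{-n_0}$. Given also this event, the maximal Azuma inequality shows that (8) holds with probability at least $1/2$ for large $n_0$. Lemma 2 then excludes an exit and gives the assertion. ∎

## 4 Temporal-Difference Learning

Let $\{X_n\}$ be a Markov chain, $g$ a cost, $f(\theta,x)$ an approximator and $\alpha\in(0,1)$ a discount factor. For $\lambda\in[0,1]$ and $z_0=0$, TD($\lambda$) is given by

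$$\begin{aligned}z_{n+1}&=\alpha\lambda z_n+\nabla f(\theta_n,X_n),\\ \theta_{n+1}&=\theta_n+\gamma_{n+1}\big(g(X_n,X_{n+1})+\alpha f(\theta_n,X_{n+1})-f(\theta_n,X_n)\big)z_{n+1}.\end{aligned} \tag{11}$$

Let $f_*(x)=E(\sum_n\alpha^ng(X_n,X_{n+1})\mid X_0=x)$. The objects $J$ and $E_*$ now correspond to $\ell=(f_*-f)^2/2$. One further assumption is used.

**C1** *$g$ is bounded. On each compact subset of $R^d$, $f(\cdot,x)$ and $\nabla f(\cdot,x)$ are bounded and Lipschitz continuous, uniformly in $x$.*

C1 replaces the $d+1$ derivatives of [19] by a Lipschitz gradient, in the case of bounded costs and approximators. For bounded inputs, it covers networks of any size whose activations have locally Lipschitz derivatives.

**Theorem 3** *Let A1 hold and let $\lambda=1$.*

*(i) Under A3 and C1, $J(\theta_n)$ converges and $d(\theta_n,E_*)\to0$ w.p.1 on $\{\sup_n\|\theta_n\|<\infty\}$.*

*(ii) Let $2\le p<d$, and let the chain be an irrational rotation of the circle with uniform initial law. There is $f$ with $\sup_x\|f(\cdot,x)\|_p<\infty$ such that, for $g=0$ and $\theta_0=0$, the iterates are bounded and both conclusions of (i) fail with probability at least $3/4$.*

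**Proof.** After a cutoff, the bounds in C1 may be taken to be global. Then $z_n$ is bounded and $\theta_{n+1}-\theta_n=O(\gamma_{n+1})$. Define

$$\Delta_{n+1}=g(X_n,X_{n+1})+\alpha f_*(X_{n+1})-f_*(X_n),$$

$$v_n=\alpha\big(f_*(X_n)-f(\theta_n,X_n)\big)z_n-\nabla\ell(\theta_n,X_n).$$

Substitution shows that (11) is (1) with

$$\rho_{n+1}=\Delta_{n+1}z_{n+1}+v_n-v_{n+1}+O(\gamma_{n+1}).$$

The first term is a bounded martingale difference. By Azuma's inequality, its weighted tail sums are $O(n^{-1/3})$ w.p.1. The weighted tail sums of the remaining terms are $O(1/n)$. So A4 holds, and Theorem 1 gives (i).

For (ii), take $\tilde\ell$ from Lemma 2 and put $f=(2(\tilde\ell+\sup|W|+2))^{1/2}$. Then $\Delta_n=0$, and $\ell-\tilde\ell$ is constant. The above bounds on $\rho_n$ are deterministic and uniform over the losses allowed in Lemma 2. They give the last two conditions of (8) for large $n_0$. The first holds for small $\varepsilon$, because $\nabla f=O(\varepsilon)$ on the unit ball. ∎

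It remains to consider $\lambda\to1$. The spiral examples of [21] and [7] concern unbounded iterates, so they do not test the conclusion of [19, Theorem 4]. The next theorem shows that this conclusion fails at low smoothness, on a problem to which Theorem 3(i) applies.

**Theorem 4** *Let A1 hold, and let $2\le p<d-2$. There are a chain on $2d+2$ states with positive transition probabilities, an approximator with $\max_x\|f(\cdot,x)\|_p<\infty$, and a compact set $Q$ with the following property. For $g=0$ and every $\lambda\in[0,1)$, some initial point satisfies*

$$P\Big(\theta_n\in Q\text{ for all }n,\ \ \limsup_nd(\theta_n,E_*)\ge1/3\Big)>0.$$

**Proof.** *Step 1: a vector field.* Choose $p<q'<q-1<d-2$. Take $W$ from Lemma 1 in dimension $d-1$. Extend it to $R^d$ by multiplying by a cutoff in $\theta^d$ which equals one on $[-1,1]$.

For $r=4^{-k}$ with $k$ large, take a self-avoiding lattice path near $K$ from $0$ to $3e_1$. It avoids $[e_1,2e_1]$. Keep the part between its last visit to $[0,e_1]$ and its next visit to $[2e_1,3e_1]$. Close this part into a simple loop by returning along the first axis. Translate the loop to the hyperplane $\theta^d=r$, and form its tube as in (6). The tubes for different $k$ are disjoint.

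On each tube, set

$$b=r^{q'}\omega(\|y\|)\Big(\Gamma'(\sigma)/r-\sum_iy_i\nu_i(\sigma)\Big),$$

where $\omega$ is smooth, equals one on $[0,1]$ and vanishes near $2$. This expression does not depend on the normal frame, so it is well defined on a closed tube. Put $b=0$ elsewhere. Then $\|b\|_p<\infty$, since $\sum_k4^{-k(q'-p)}<\infty$.

Fix $\epsilon>0$ and consider the field $-\nabla W+\epsilon b$. Along the straight return segment, $-\nabla W$ is a non-negative multiple of the tangent. On the rest of the tube, it is $O(r^{q-1})=o(\epsilon r^{q'})$. Thus, on every sufficiently fine tube, $\dot\sigma>0$ for $\|y\|\le1$, and $\|y\|$ strictly decreases for $1/2\le\|y\|\le1$.

By compactness, any path which starts on $\Gamma$ and follows this flow closely enough on all unit windows stays in the tube and circles it forever. On each circuit it crosses $\theta^1=3/2$ near the first axis. There its distance from the critical set of $W$ is at least $0.4$.

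*Step 2: realization by TD($\lambda$).* Let $\mu$ be uniform on $2d+2$ states. Let $1,u_1,\dots,u_d,v_1,\dots,v_d,v_0$ be an orthonormal basis of $L^2(\mu)$. For small $c>0$,

$$P(x,x')=\frac{1+c\sum_{i=1}^du_i(x)v_i(x')}{2d+2}$$

is a positive doubly stochastic matrix. It satisfies $Pv_i=cu_i$ for $i\ge1$, and $Pu_i=Pv_0=0$.

Let $a:R^d\to R^d$ be smooth and compactly supported, with $a(\theta)=\theta$ near all tubes. For a large constant $C_0$, define

$$f(\theta,\cdot)=\sum_{i=1}^d\big(a_i(\theta)u_i+b_i(\theta)v_i\big)+\big(2C_0+2W(\theta)-\|a(\theta)\|^2-\|b(\theta)\|^2\big)^{1/2}v_0.$$

Then $J=W+C_0$ and $P^2f=0$. With inner products in $L^2(\mu)$, the mean field of (11) is

$$\sum_{j\ge0}(\alpha\lambda)^j\langle\nabla f,P^j(\alpha P-I)f\rangle=-\nabla W+c\alpha(1-\lambda)b.$$

This is the field of Step 1, with $\epsilon=c\alpha(1-\lambda)$.

*Step 3: the iterates.* The gradient of $f$ vanishes outside a compact set $S$ containing the tubes. Outside $S$, the trace $z_n$ decays geometrically. So all iterates starting in $S$ remain in a compact set $Q$ independent of $\lambda$.

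Evaluating all gradients in the trace at the current parameter changes it by $O(1/n)$. The ergodic theorem therefore makes (ODE) applicable w.p.1, uniformly over $\theta_0\in S$. Fix $\lambda<1$ and a suitable tube. There are $n_0$ and an event of positive probability on which the tracking accuracy needed in Step 1 holds after $n_0$ for all these initial points.

Since the state space is finite, this event can be restricted to one fixed string $X_0,\dots,X_{n_0}$ while keeping positive probability. For that string, the map $\theta_0\mapsto\theta_{n_0}$ is continuous and is the identity outside $S$. By Brouwer's theorem, it is onto. Choose $\theta_0\in S$ with $\theta_{n_0}\in\Gamma$. Step 1 gives the assertion. ∎

## 5 Conclusion

Positive Harris chains and general ergodic processes both satisfy the Kushner-Clark condition for step sizes of order $1/n$, but they differ sharply for non-convex learning. On the former, gradient search and TD(1) have been shown to need only a Lipschitz gradient (Sections 2 and 4). On the latter, the exact threshold for gradient search is $d$ derivatives, and TD(1) also fails below it (Sections 3 and 4). The Sard condition of [19] can therefore be removed from its TD(1) convergence result on positive Harris chains under C1. It cannot be removed for general ergodic chains, or from the robustness result for $\lambda\to1$.

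Three questions are left open. Theorem 4 does not cover $d-2\le p<d$. Theorem 1 does not cover sample gradients with jumps, such as the one in Corollary 1. It is also not determined whether strong mixing without a rate can replace Harris recurrence.

## References

[1] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, pp. 930–945, 1993.

[3] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proceedings of the American Mathematical Society*, vol. 117, pp. 279–283, 1993.

[4] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer, 1999, pp. 1–68.

[5] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

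[6] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, pp. 627–642, 2000.

[7] D. Brandfonbrener and J. Bruna, "Geometric insights into the convergence of nonlinear TD learning," *ICLR*, 2020.

[8] L. Breiman, "Hinging hyperplanes for regression, classification, and function approximation," *IEEE Transactions on Information Theory*, vol. 39, pp. 999–1013, 1993.

[9] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[10] P. R. Halmos, *Lectures on Ergodic Theory*, Mathematical Society of Japan, 1956.

[11] M. Hurley, "Chain recurrence, semiflows, and gradients," *Journal of Dynamics and Differential Equations*, vol. 7, pp. 437–456, 1995.

[12] R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang, "Stochastic gradient descent in non-convex problems: asymptotic convergence with relaxed step-size via stopping time methods," arXiv:2504.12601, 2025.

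[13] U. Krengel, "On the speed of convergence in the ergodic theorem," *Monatshefte für Mathematik*, vol. 86, pp. 3–6, 1978.

[14] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[15] S. Liu, S. Chen, and S. Zhang, "The ODE method for stochastic approximation and reinforcement learning with Markovian noise," *Journal of Machine Learning Research*, vol. 26, 2025.

[16] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher, "On the almost sure convergence of stochastic gradient descent in non-convex problems," *NeurIPS*, 2020.

[17] P. Reimann, "Brownian motors: noisy transport far from equilibrium," *Physics Reports*, vol. 361, pp. 57–265, 2002.

[18] T. Sun, Y. Sun, and W. Yin, "On Markov chain gradient descent," *NeurIPS*, 2018.

[19] V. Tadić, "Asymptotic analysis of stochastic approximation algorithms under violated Kushner-Clark conditions with applications," *Proceedings of the IEEE Conference on Decision and Control*, 2000.

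[20] V. B. Tadić and A. Doucet, "Asymptotic bias of stochastic gradient search," *Annals of Applied Probability*, vol. 27, pp. 3255–3304, 2017.

[21] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, vol. 42, pp. 674–690, 1997.

[22] H. Whitney, "A function not constant on a connected set of critical points," *Duke Mathematical Journal*, vol. 1, pp. 514–517, 1935.

[23] S. Wojtowytsch, "On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime," arXiv:2005.13530, 2020.
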